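# Optimal Policy-Targeted Weights for Proximal Bridge Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted bridge loss is useful for treatment selection when a small loss guarantees a small regret. Garriga et al. (2026) proved a guarantee of this kind for a kernel weight centered at the recommended dose, but their bound has a remainder that does not decrease with the loss. We first obtain a vanishing remainder under their assumptions. We then determine the best weight. For every candidate bridge, every treatment dimension and every Hölder order of the surface error, we construct an explicit weight whose bridge loss bounds regret up to a chosen tolerance. Up to a constant, it is the smallest weight with this property, simultaneously for all increasing convex costs, once propensity and proxy strength are factored out. For errors of Hölder order above one, lagged reweighting with these weights converges geometrically to a regret level determined by the true response surface. Finally, we find the sharp loss-to-regret exponents of uniform, kernel and unrestricted weights on surfaces with finitely many peaks. For a scalar dose, third-order smoothness and a linear margin condition, they are $8/7$, $6/5$ and $4/3$, and our weight attains the last.

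## 1 Introduction

Choosing a dose from observational data requires comparing the outcomes that different doses would produce. Under hidden confounding, proximal causal inference makes these comparisons through an outcome bridge, which solves a conditional moment equation involving two proxies [1, 2]. A fitted bridge solves this equation only approximately, so the learner has to decide where violations matter most.

Garriga et al. [3] weight the bridge loss by a constant plus a kernel around the recommended dose. Their main theorem bounds regret by a multiple of the square root of this loss, plus a remainder. Three questions are left open. The remainder is fixed by smoothness constants, so the bound does not tend to zero with the loss. There is no lower bound showing whether the kernel has the right shape. Moreover, the theorem weights a bridge by its own policy, whereas the algorithm uses the policy of the previous round.

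We answer all three questions. The starting point is that the recommendation is wrong only if the surface error overturns its estimated advantage over some other dose. Smoothness forces such an error to extend over a neighborhood whose width can be computed from the fitted surface. Each competing dose therefore calls for a kernel of a particular width and height. The upper envelope of these kernels turns out to be optimal.

Our contributions are: **(1)** under the assumptions of [3], we prove a bound that is never larger than theirs and vanishes with the loss at the sharp rate (Proposition 1); **(2)** we construct an envelope weight that controls regret for every candidate bridge, and prove that it is optimal among all weights for that same candidate (Theorems 1 and 2); **(3)** we prove a geometric contraction for lagged reweighting, allowing a misspecified bridge class (Theorem 3); **(4)** we compute sharp exponents, which show that the kernel weight can be polynomially suboptimal under every tuning (Theorem 4).

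## 2 Related Work

**Decision-oriented learning.** The local-plus-global weight originates with Zou et al. [4] in the unconfounded setting, and [3] transfers it to bridge losses. Weights that decrease with an estimated gap are standard in contextual bandits [5, 6], including with continuous actions [7]. Trading regret against squared error, as we do, is the idea behind the decision-estimation coefficient [8]. Our analysis of lagged weights adapts the two-sided comparison of estimated and true gaps in [9, 10].

**Certified optimization.** The closest instance-dependent results concern the number of queries needed to certify a maximizer of a Lipschitz function [11, 12]. Most recently, Zhao [13] shows that, with noisy queries, a sampling density proportional to a power of the gap is optimal up to constant factors. The Lipschitz, total-mass case of our Proposition 3 is a close relative of these results. Wang et al. [14] give local minimax rates for noisy optimization of smooth functions. The two branches of our optimal exponent correspond to classical rates for optimization under curvature [15] and for plug-in rules under a margin condition [16].

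**Proximal inference.** Deaner [17] showed that an average of the bridge can be stable even when the bridge itself is not; see also [18]. Our Proposition 4(a) is a covariate-conditional form of his well-posedness inequality, and we do not claim it as new. Proximal treatment rules and pessimistic policy learning are studied in [19, 20, 21].

**Research gap.** To our knowledge, earlier work does not identify the smallest weight for which a bridge loss controls regret. Our answer covers all Hölder orders and random covariates, and one weight is optimal for total mass, second moment and supremum at once. Above Lipschitz smoothness, this weight is no longer a function of the gap alone, because nearby doses are compared through the slope of the error.

## 3 Background and Problem Setting

### 3.1 Proximal inference

An observation is $(Y,A,Z,W,X)$, with outcome $Y$, treatment $A\in\mathcal A=[0,1]^d$, proxies $Z,W$ and covariates $X$. The confounder $U$ is unobserved. All variables take values in standard Borel spaces. The setting of [3] is $d=1$, after rescaling the dose.

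**Assumption 1 (Proximal model).** We have $Y=Y(A)$, $Y(a)\perp A\mid U,X$, $Y(a)\perp Z\mid A,U,X$ and $W\perp(A,Z)\mid U,X$. The treatment density $p(a\mid x)$ is positive on $\mathcal A$.

**Assumption 2 (Identifying bridge).** A square-integrable $h_0$ satisfies $\mathbb E[Y-h_0(A,W,X)\mid A,Z,X]=0$ and
$$m_0(a,x):=\mathbb E[Y(a)\mid X=x]=\mathbb E[h_0(a,W,x)\mid X=x].$$

We call the law of $(U,X,Z,W,A)$ the *design*. The completeness and latent positivity conditions of [3] involve only the design. Our lower bounds leave the design unchanged, so they remain valid when these conditions are imposed.

### 3.2 Response surfaces, gaps and regret

A square-integrable candidate $h$ induces the surface $m_h(a,x)=\mathbb E[h(a,W,x)\mid X=x]$. Except in Proposition 1, surfaces are assumed continuous in $a$. Let $\pi_h(x)$ and $a^\star(x)$ be measurable maximizers of $m_h(\cdot,x)$ and $m_0(\cdot,x)$. Define the error, the gap and the regret by
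$$e_h=m_h-m_0,\qquad g_h(a,x)=m_h(\pi_h(x),x)-m_h(a,x),\qquad \mathrm{Reg}(h)=\mathbb E\,g_0(\pi_h(X),X).$$
Here and below, the subscript $0$ stands for $h_0$. For a weight $\omega(a,x)\ge0$, the bridge loss is
$$\mathcal L_{\mathrm{br},\omega}(h)=\mathbb E[\omega(A,X)\,b_h(A,X)^2],$$
where
$$b_h(a,x)^2=\mathbb E\big[\,\mathbb E\{Y-h(A,W,X)\mid A,Z,X\}^2\ \big|\ A=a,X=x\big].$$

We write $|\cdot|$ for the maximum norm and set $\mathbb B(a,\rho)=\{t\in\mathcal A:|t-a|<\rho\}$. For $\beta,L>0$, put $k=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the $C^k$ functions on $\mathcal A$ whose partial derivatives of order $k$ satisfy $|\partial^j e(s)-\partial^j e(t)|\le L|s-t|^{\beta-k}$.

**Assumption 3 (Smooth error).** For every $x$, $e_h(\cdot,x)\in\Sigma(\beta,L)$.

No smoothness in $x$ is required. Maximizers may be nonunique or lie on the boundary. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\beta,d)$ and may change between occurrences.

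### 3.3 How much does the kernel weight guarantee?

Let $d=1$, and let $K$ be a symmetric probability density on $[-1,1]$. The weight of [3] is
$$\omega_h(a,x)=\frac{1+(\gamma/\tau)K((\pi_h(x)-a)/\tau)}{p(a\mid x)}.$$
Theorem 1 of [3] assumes that $e_h^2$ is $L_G$-Lipschitz in $a$, that the kernel window lies inside $\mathcal A$, and that $e_h^2$ obeys a second-derivative bound near $\pi_h$, with constant $C_h$. With $c_\gamma=\max\{1,1/\gamma\}$, it states
$$\mathrm{Reg}(h)\le\sqrt{2c_\gamma C_\rho}\;\chi_{\omega_h}\sqrt{\mathcal L_{\mathrm{br},\omega_h}(h)}+\sqrt{2C_h\tau^2+L_G}.\tag{1}$$
Here $C_\rho$ bounds the density ratio $dP_{W\mid X}/dP_{W\mid A,X}$. The ill-posedness constant $\chi_\omega$ is the smallest constant such that $\mathbb E[\omega(h-h_0)^2]\le\chi_\omega^2\mathcal L_{\mathrm{br},\omega}(h)$ on the bridge class $\mathcal H$.

Let $\Gamma_\omega$ be the smallest constant such that $\mathbb E[\omega e_h^2]\le\Gamma_\omega^2\mathcal L_{\mathrm{br},\omega}(h)$ on $\mathcal H$. Jensen's inequality and a change of measure give $\Gamma_\omega\le\sqrt{C_\rho}\,\chi_\omega$ [3, Proposition 3].

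**Proposition 1 (Vanishing remainder).** *Under the assumptions of (1), put $\mathcal E=\Gamma_{\omega_h}^2\mathcal L_{\mathrm{br},\omega_h}(h)$. Then*
$$\mathrm{Reg}(h)\le\sqrt{2c_\gamma\mathcal E}+\min\Big\{\sqrt{2C_h\tau^2+L_G},\ 2(2L_G\mathcal E)^{1/4}\Big\}.$$
*For all $K$, $\gamma$, $\tau<1/2$ and $L_G>0$, there are examples with $\mathcal E\downarrow0$ and $\mathrm{Reg}(h)=(2L_G\mathcal E)^{1/4}$.*

For a continuous error, the Lipschitz condition on $e_h^2$ implies Assumption 3 with $\beta=1/2$ and $L=\sqrt{2L_G}$. Proposition 1 settles the worst-case rate for the kernel weight under the assumptions of (1). We now allow any smoothness and ask for the best weight for each candidate.

## 4 Gap-Adapted Proximal Risk

We first solve the problem for one response curve and then pass to the bridge loss. Appendix A contains the proofs.

### 4.1 A surface certificate for regret

Fix $h$ and $x$, and abbreviate $\pi=\pi_h(x)$ and $g=g_h(\cdot,x)$. If the error curve is $e$, the regret at $x$ equals
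$$r_x(e)=\max_{a\in\mathcal A}\{e(\pi)-e(a)-g(a)\}.$$
An integrable $w\ge0$ is a *surface certificate with tolerance $\varepsilon$* if
$$r_x(e)\le\varepsilon+\int_{\mathcal A}we^2\qquad\text{for all }e\in\Sigma(\beta,L).\tag{2}$$

Fix $\varepsilon>0$. Put $\Delta(a)=\varepsilon+g(a)$ and $u(a)=|a-\pi|$. To each $a\ne\pi$ we assign a radius $\rho(a)$ and a discount $\theta(a)$. If $\beta>1$, they are
$$\rho=\min\Big\{1,\ \max\Big[\Big(\frac{\Delta}{L}\Big)^{1/\beta},\Big(\frac{\Delta}{Lu}\Big)^{1/(\beta-1)}\Big]\Big\},\qquad\theta=\min\Big\{1,\frac u\rho\Big\}^2.$$
If $\beta\le1$, they are
$$\rho=\min\Big\{1,\Big(\frac\Delta L\Big)^{1/\beta}\Big\},\qquad\theta=\min\Big\{1,\Big(\frac{Lu^\beta}{\Delta}-1\Big)_+\Big\}.$$
The *envelope weight* is
$$w_{h,\varepsilon}(t,x)=\sup_{a\ne\pi}\ \frac{\theta(a)}{\Delta(a)\rho(a)^d}\ \mathbf 1\big\{t\in\mathbb B(a,\rho(a))\cup\mathbb B(\pi,\rho(a))\big\}.\tag{3}$$
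It depends only on the candidate surface and on $(\beta,L,\varepsilon)$, and it is bounded by $\varepsilon^{-1}\max\{1,(L/\varepsilon)^{d/\beta}\}$. By continuity, the supremum can be restricted to rational $a$, so the weight is measurable.

The two radii for $\beta>1$ reflect two ways to overturn a recommendation. A distant competitor needs an error of height $\Delta$, which persists over a width of order $(\Delta/L)^{1/\beta}$. A nearby competitor needs an error of slope $\Delta/u$, which persists over a width of order $(\Delta/(Lu))^{1/(\beta-1)}$.

**Lemma 1 (Relative accuracy of contrasts).** *Let $\beta>1$ and $\eta\in(0,1)$. There is $C_\eta$, depending only on $(\beta,d,\eta)$, such that for all $e\in\Sigma(\beta,L)$ and $a\in\mathcal A$,*
$$|e(a)-e(\pi)|\le\eta\,\Delta(a)+C_\eta\int w_{h,\varepsilon}\,e^2.$$

**Proposition 2 (Sufficiency).** *For every $\beta>0$, $Cw_{h,\varepsilon}$ is a surface certificate with tolerance $\varepsilon$.*

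Call $\Phi:[0,\infty)\to[0,\infty)$ a *cost* if it is convex and nondecreasing, with $\Phi(0)=0$.

**Proposition 3 (Minimality).** *Let $\beta>0$, and let $w$ be any surface certificate with tolerance $\varepsilon$. Then every cost $\Phi$ satisfies*
$$\int\Phi(c\,w_{h,\varepsilon})\le\int\Phi(w).$$

### 4.2 From surface certificates to bridge certificates

The learner controls moment violations, whereas (2) concerns the surface error. Two points therefore need to be settled: ① does the envelope still control regret when it weights the bridge loss? ② could another weight do better by exploiting the proximal structure?

For a function $\varphi$ of $W$, put
$$\|T\varphi\|_{a,x}^2=\mathbb E\big[\mathbb E\{\varphi(W)\mid A,Z,X\}^2\mid A=a,X=x\big].$$
The *proxy factor* $\kappa(a,x)$ is the smallest constant such that
$$\big|\mathbb E[\varphi(W)\mid X=x]\big|\le\kappa(a,x)\,\|T\varphi\|_{a,x}\qquad\text{for all bounded }\varphi.\tag{4}$$
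Taking $\varphi=1$ shows that $\kappa\ge1$. Statements involving $\kappa$ assume that it is finite almost everywhere. By Cauchy–Schwarz, $\kappa(a,x)$ is at most the conditional $L_2$ norm of any treatment bridge, meaning any $q$ with
$$\mathbb E[q(Z)\mid W,A=a,X=x]=dP_{W\mid x}/dP_{W\mid a,x}.$$
Appendix A.4 gives a Gaussian design with $\kappa$ bounded in which $C_\rho$ and $\chi_\omega$ are both infinite.

**Proposition 4 (Two-sided transfer).**

*(a) Almost everywhere, $|e_h|\le\kappa b_h$.*

*(b) Fix a design, a candidate $h$, a weight with $\mathbb E\omega<\infty$, and a bounded measurable $e(a,x)$ that is continuous in $a$. There is a sequence of models with this design, satisfying Assumptions 1 and 2, in which $e_h=e$ and*
$$\limsup\ \mathcal L_{\mathrm{br},\omega}(h)\le2\,\mathbb E[\omega e^2/\kappa^2].$$

The tolerance may now be any measurable function $\varepsilon(x)>0$. Define the bridge weight
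$$\omega_{h,\varepsilon}(a,x)=\frac{\kappa(a,x)^2\,w_{h,\varepsilon(x)}(a,x)}{p(a\mid x)}.$$

**Theorem 1 (The envelope bridge loss controls regret).** *Under Assumptions 1–3, for every tolerance function $\varepsilon$,*
$$\mathrm{Reg}(h)\le\mathbb E\,\varepsilon(X)+C\,\mathcal L_{\mathrm{br},\omega_{h,\varepsilon}}(h).$$
*For $h\in\mathcal H$, and without any condition on $\kappa$, the weight $\omega=w_{h,\varepsilon}/p$ satisfies*
$$\mathrm{Reg}(h)\le\mathbb E\,\varepsilon(X)+C\,\Gamma_\omega^2\,\mathcal L_{\mathrm{br},\omega}(h)$$
*whenever $\Gamma_\omega<\infty$.*

To answer ②, fix a design and a candidate $h$. Say that a weight $\omega$ with $\mathbb E\omega<\infty$ *certifies $h$ at level $\varepsilon_0$* if
$$\mathrm{Reg}(h)\le\varepsilon_0+\mathcal L_{\mathrm{br},\omega}(h)$$
in every model with this design that satisfies Assumptions 1–3.

**Theorem 2 (Optimality among all weights).** *Suppose that $\omega$ certifies $h$ at level $\varepsilon_0$, and let $\varepsilon_1>\varepsilon_0$. There is a tolerance function with $\mathbb E\,\varepsilon(X)\le\varepsilon_1$ such that, for almost every $x$ and every cost $\Phi$,*
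$$\int\Phi\big(c\,w_{h,\varepsilon(x)}(a,x)\big)\,da\le\int\Phi\Big(\frac{\omega(a,x)\,p(a\mid x)}{\kappa(a,x)^2}\Big)\,da.\tag{5}$$
*Suppose also that, for each $x$, both $\kappa(\cdot,x)^2$ and $p(\cdot\mid x)$ vary over $\mathcal A$ by a factor of at most $V$. Then*
$$\|\omega_{h,\varepsilon}\|_{L_q(P_{A,X})}\le CV^2\,\|\omega\|_{L_q(P_{A,X})}\qquad\text{for all }1\le q\le\infty.$$

**Remark.** Theorem 2 holds for each candidate and each design, and its constants do not depend on either of them or on $L$. It also covers bounds of the shape (1). Indeed, a bound $\mathrm{Reg}(h)\le r+s\sqrt{\mathcal L_{\mathrm{br},\omega}(h)}$ valid in all these models implies that $y\omega$ certifies $h$ at level $r+s^2/(4y)$, for every $y>0$.

## 5 Algorithms

We keep the lagged scheme of [3], in which each fitted bridge supplies the weights for the next fit, and change the weight update. Throughout this section $\beta>1$.

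**Weight update.** Fix an accuracy $\delta>0$, and define
$$N_h(\varepsilon,x)=\int w_{h,\varepsilon}(a,x)\,da,\qquad\Psi_h(\delta,x)=\inf_{\varepsilon\in\{2^j:j\in\mathbb Z\}}\big\{\varepsilon+\delta^2N_h(\varepsilon,x)\big\}.$$
By Propositions 2 and 3, $\Psi_h$ is, up to constants, the smallest value of $\varepsilon+\delta^2\int w$ over all surface certificates. Given $h^{(s)}$, let $\varepsilon_s(x)$ be the first power of two, in a fixed enumeration, whose objective value is at most $2\Psi_{h^{(s)}}(\delta,x)$. Set $\omega^{(s)}=\omega_{h^{(s)},\varepsilon_s}$.

**Bridge fitting.** We require the solver to return $h^{(s+1)}$ with
$$\mathcal L_{\mathrm{br},\omega^{(s)}}(h^{(s+1)})\le\delta^2\,\mathbb E\,N_{h^{(s)}}(\varepsilon_s(X),X)+\xi.\tag{6}$$
This holds if some $\bar h\in\mathcal H$ has $\kappa b_{\bar h}\le\delta$ and the solver minimizes $\mathcal L_{\mathrm{br},\omega^{(s)}}$ over $\mathcal H$ up to $\xi$. The second condition is the fixed-weight oracle inequality assumed in [3, Corollary 1]. The class need not be convex or contain $h_0$.

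**Theorem 3 (Lagged reweighting contracts).** *Let Assumptions 1 and 2 hold, and let $h^{(0)}$ be any candidate. If $h^{(1)},\dots,h^{(S)}$ satisfy Assumption 3 and (6), then*
$$\mathrm{Reg}(h^{(S)})\le2^{1-S}\,\mathbb E\sup_a|e_{h^{(0)}}(a,X)|+C\big\{\mathbb E\,\Psi_0(\delta,X)+\xi\big\}.$$

The limiting term involves only the true surface. Thus logarithmically many rounds reach, up to a constant and the solver error, the best certificate value available to someone who knows the true gaps. No assumption is made on the number or location of the peaks of the iterates.

## 6 Evaluation

We compare weighting schemes analytically, through the regret that a bridge loss of $\delta^2$ guarantees.

**Surfaces and baselines.** Let $\beta>2$ and $\kappa\le\bar\kappa$. For $\alpha\ge0$, call $h$ *$\alpha$-peaked* if there are points $z_1(x)=\pi_h(x),z_2(x),\dots,z_J(x)$ and a measurable margin $M(x)\in[0,\infty]$ such that
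$$g_h(a,x)\ge c_0\min\Big\{|a-z_1(x)|^2,\ M(x)+\min_j|a-z_j(x)|^2\Big\},$$
and $P(M(X)\le t)\le C_0t^\alpha$ for all $t>0$.

All weights are normalized as $\omega=w/p$ with $\mathbb E\omega=\mathbb E\int w=1$. The *uniform* family is $w=1$. The *kernel* family consists of all $w$ such that each $w(\cdot,x)$ is a probability density that is a nonincreasing function of $|a-\pi_h(x)|$. After normalization, it contains the weights of [3] for every unimodal $K$ and every admissible $(\gamma,\tau)$, including the truncated Gaussian used there.

Put
$$\nu_0=\frac{2\beta(1+\alpha)}{(2+\alpha)\beta+d}.$$

| Family | Sharp exponent $\nu$ | $d=1,\ \beta=3,\ \alpha=0$ | $d=1,\ \beta=3,\ \alpha=1$ |
|---|---|---|---|
| Uniform | $\min\{4(\beta-1)/(2\beta+d),\ \nu_0\}$ | $6/7$ | $8/7$ |
| Kernel | $\min\{2-2/\beta,\ \nu_0\}$ | $6/7$ | $6/5$ |
| All weights | $\min\{2-2/\beta,\ 1+\alpha\}$ | $1$ | $4/3$ |

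**Theorem 4 (Sharp exponents).** *Consider any row of the table and models satisfying Assumptions 1–3. Constants may depend on $(\beta,d,L,\bar\kappa,\alpha,c_0,C_0,J)$.*

*(a) For every $\alpha$-peaked $h$ and every $\delta\in(0,1]$, the family contains a weight for which $\mathcal L_{\mathrm{br},\omega}(h)\le\delta^2$ implies $\mathrm{Reg}(h)\le C\delta^\nu$. In the last row a normalized envelope has this property, and $\mathbb E\Psi_h(\delta,X)\le C\delta^\nu$.*

*(b) On any design with $X$ uniform on $[0,1]$, there is an $\alpha$-peaked $h$ with the following property. For all small $\delta$ and every weight in the family, some model has $\mathcal L_{\mathrm{br},\omega}(h)\le\delta^2$ and $\mathrm{Reg}(h)\ge c\delta^\nu$.*

**Results.** A tuned kernel attains the optimal exponent $2-2/\beta$ for locating a dose within one peak. It gives no gain over uniform weighting in choosing between peaks, where both have exponent $\nu_0<1+\alpha$. The envelope is optimal for both tasks. If the true surface is $\alpha$-peaked and the initial error term in Theorem 3 is finite, then $O(\log(1/\delta))$ lagged rounds give regret
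$$O\big(\delta^{\min\{2-2/\beta,\,1+\alpha\}}+\xi\big).$$

## 7 Conclusion

We identified, up to constants, the smallest weight under which a proximal bridge loss controls treatment-selection regret. The resulting bound has no fixed remainder, applies at boundary optima and to vector treatments, and extends to lagged reweighting.

The results concern population losses and the exact induced surfaces. The weight takes $\beta$, $L$, $p$ and $\kappa$ as inputs, although any measurable upper bound can replace $\kappa$ in Theorems 1 and 3. Optimality is among weighted-loss guarantees for the induced policy. We do not claim minimax rates in the sample size, and condition (6) has to be verified for the solver in use.

## References

[1] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[2] E. Tchetgen Tchetgen, A. Ying, Y. Cui, X. Shi, W. Miao. An introduction to proximal causal inference. *Statistical Science*, 2024.

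[3] T. Garriga, A. Almodóvar, A. Brando, G. Sanz, E. Serrahima de Cambra, J. Parras. Decision-aware proximal bridge learning for optimal treatment selection. arXiv:2605.16989, 2026.

[4] H. Zou, B. Li, J. Han, S. Chen, X. Ding, P. Cui. Counterfactual prediction for outcome-oriented treatments. *ICML*, 2022.

[5] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[6] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[7] Y. Zhu, P. Mineiro. Contextual bandits with smooth regret: efficient learning in continuous action spaces. arXiv:2207.05849, 2022.

[8] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[9] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. *ICML*, 2014.

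[10] D. Simchi-Levi, Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

[11] F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[12] É. de Montbrun, S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. *SIAM/ASA Journal on Uncertainty Quantification*, 2024.

[13] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

[14] Y. Wang, S. Balakrishnan, A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.

[15] B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.

[16] J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.

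[17] B. Deaner. Proxy controls and panel data. arXiv:1810.00283; Theorem 1.2 in the version of July 2020.

[18] N. Kallus, X. Mao, M. Uehara. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029, 2021.

[19] Z. Qi, R. Miao, X. Zhang. Proximal learning for individualized treatment regimes under unmeasured confounding. *Journal of the American Statistical Association*, 2024.

[20] T. Shen, Y. Cui. Optimal treatment regimes for proximal causal learning. *NeurIPS*, 2023.

[21] S. Chen, Y. Wang, Z. Wang, Z. Yang. A unified framework of policy learning for contextual bandit with confounding bias and missing observations. arXiv:2303.11187, 2023.

## Appendix A Proofs

### A.1 The kernel weight

*Proof of Proposition 1.* Put $G=e_h^2$, and define
$$B=\mathbb E\int G,\qquad A_\tau=\mathbb E\int\tau^{-1}K\big((\pi_h(X)-a)/\tau\big)\,G(a,X)\,da.$$
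Then $\gamma A_\tau+B=\mathbb E[\omega_he_h^2]\le\mathcal E$. Proposition 2 of [3] states
$$\mathrm{Reg}(h)\le\sqrt{2c_\gamma(\gamma A_\tau+B)}+\sqrt{2C_h\tau^2+L_G},$$
which gives the first entry of the minimum.

For the second, let $o(x)=\max G(\cdot,x)-\min G(\cdot,x)$. If $o(x)>0$, a maximizer and a minimizer are at distance at least $o(x)/L_G$. At distance $s$ from the maximizer, $G\ge o(x)-L_Gs$. Integrating gives $o(x)^2\le2L_G\int G(\cdot,x)$, so $\mathbb E\,o(X)\le\sqrt{2L_GB}$.

Every value of $G(\cdot,x)$ is within $o(x)$ of every average of $G(\cdot,x)$. The regret at $x$ is at most $|e_h(\pi_h,x)|+|e_h(a^\star,x)|$. Hence
$$\mathrm{Reg}(h)^2\le2\,\mathbb E\{G(\pi_h(X),X)+G(a^\star(X),X)\}\le2(A_\tau+B)+4\sqrt{2L_GB}.$$
Since $A_\tau+B\le c_\gamma\mathcal E$ and $B\le\mathcal E$, taking square roots proves the bound.

For sharpness, take $h=0$ with ties broken at $1/2$. Let $Y(a)=h_0(a)=(t^2-L_Ga)_+^{1/2}$ and $\mathcal H=\{h,h_0\}$, on any design with $C_\rho<\infty$. For small $t$ the error vanishes on a neighborhood of the kernel window. The assumptions then hold with $C_h=0$ and $\chi_{\omega_h}=\Gamma_{\omega_h}=1$. We have $\mathcal E=t^4/(2L_G)$ and $\mathrm{Reg}(h)=t$. ∎

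We also verify the Hölder claim that follows Proposition 1. If $e(s)e(t)\ge0$, then $|e(s)-e(t)|^2\le|e(s)^2-e(t)^2|\le L_G|s-t|$. Otherwise, apply this on each side of an intermediate zero and use $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$.

### A.2 Sufficiency of the envelope

We use a standard interpolation inequality.

**Lemma 2.** *Let $I\subset\mathcal A$ be a closed cube of side $s$, and let $e\in\Sigma(\beta,L)$. Every partial derivative of order $i\le k$ satisfies*
$$\sup_I|\partial^je|\le Cs^{-i}\Big\{\Big(s^{-d}\int_Ie^2\Big)^{1/2}+Ls^\beta\Big\}.$$

*Proof.* Let $P$ be the Taylor polynomial of degree $k$ at a point of $I$. Then $|\partial^j(e-P)|\le CLs^{\beta-i}$ on $I$. Equivalence of norms on polynomials of degree at most $k$, together with rescaling, gives $\sup_I|\partial^jP|\le Cs^{-i}(s^{-d}\int_IP^2)^{1/2}$. The triangle inequality finishes the proof. ∎

For $s\le1$, any two points of $\mathcal A$ at distance at most $s$ lie in a common such cube. A cube of side $s$ containing $z$ lies in $\mathbb B(z,s)$, up to a null set.

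*Proof of Lemma 1 and Proposition 2.* The case $a=\pi$ is trivial, so fix $a\ne\pi$. Put $\vartheta=\min\{1,u/\rho\}$ if $\beta>1$, and $\vartheta=1$ if $\beta\le1$. The definition of $\rho$ gives
$$L\rho^\beta\vartheta\le\Delta,\qquad\text{with equality if }\rho<1.\tag{7}$$
Let
$$Q=\rho^{-d}\int_{\mathbb B(a,\rho)\cup\mathbb B(\pi,\rho)}e^2.$$
By (3), $\theta Q/\Delta\le\int w_{h,\varepsilon}e^2$.

Take $s=\sigma\rho$ with $\sigma\in(0,1]$. Lemma 2 with $i=0$, applied at $a$ and at $\pi$, gives
$$|e(a)-e(\pi)|\le C\big(\sigma^{-d/2}\sqrt Q+\sigma^\beta L\rho^\beta\big).\tag{8}$$
If $\beta>1$, we also have
$$|e(a)-e(\pi)|\le C\,\frac\vartheta\sigma\,\big(\sigma^{-d/2}\sqrt Q+\sigma^\beta L\rho^\beta\big).\tag{9}$$
When $u>s$, this follows from (8), because $\vartheta\ge\sigma$. When $u\le s$, apply Lemma 2 with $i=1$ on a cube containing both points, and use $u/s=\vartheta/\sigma$.

Use (8) if $\beta\le1$ and (9) if $\beta>1$. By (7), we can choose $\sigma$, depending only on $(\beta,d,\eta)$, so that the second term is at most $\eta\Delta/2$. Young's inequality applied to the first term then gives
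$$|e(a)-e(\pi)|\le\eta\Delta+C_\eta\vartheta^2Q/\Delta.\tag{10}$$
For $\beta>1$ we have $\vartheta^2=\theta$, which proves both statements.

For $\beta\le1$, put $y=e(\pi)-e(a)-\Delta$, and suppose $y>0$. Taking $\eta=1/2$ in (10) gives $y+\Delta/2\le CQ/\Delta$. Thus both $y$ and $\Delta$ are at most $2CQ/\Delta$. Hölder continuity also gives $y\le(Lu^\beta/\Delta-1)\Delta$. Together these yield
$$y\le2C\theta Q/\Delta\le2C\int w_{h,\varepsilon}e^2.$$
Maximizing over $a$ proves Proposition 2. ∎

### A.3 Minimality of the envelope

*Proof of Proposition 3.* By (2), for all $a\in\mathcal A$ and $e\in\Sigma(\beta,L)$,
$$e(\pi)-e(a)-\Delta(a)\le\int we^2.\tag{11}$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and has compact support in $(-1,1)^d$. Let $C_\psi$ bound the order-$\beta$ Hölder constants of $\psi$ and of the functions $t\mapsto t_i\psi(t)$. Choose
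$$R_1\ge\max\{2,\,2^{1/\beta},\,(2C_\psi)^{1/\beta}\},\qquad R_2\ge2R_1,$$
with $R_2^{\beta-1}\ge2C_\psi$ if $\beta>1$.

Write $\ell(a)=\theta/(\Delta\rho^d)$ for the height in (3). Among the doses with $\theta>0$, call $a$ *near* if $u<R_1\rho$, and *far* otherwise. Fix $y\ge0$ and put $v=(w-y)_+$. We will show that
$$w_{h,\varepsilon}\le C(y+F)\quad\text{for some }F\ge0\text{ with }\int F\le C\int v.\tag{12}$$
We use the identity
$$\int_{\mathbb R^d}\max\{|t|,s\}^{-d-\zeta}\,dt=2^d(1+d/\zeta)\,s^{-\zeta},\qquad s,\zeta>0.\tag{13}$$

**Step 1: testing near doses.** Let $a$ be near. Put $R=R_2\rho$ and $\bar\beta=\min\{\beta,1\}$. We claim that
$$\frac\theta\Delta\le4\int_{\mathbb B(\pi,R)}w(s)\Big(\frac{|s-\pi|}{\rho}\Big)^{2\bar\beta}ds.\tag{14}$$

If $\beta>1$, choose a coordinate $i$ with $|a_i-\pi_i|=u$, and let
$$e(t)=-2\Delta\,\frac{t_i-\pi_i}{a_i-\pi_i}\,\psi\Big(\frac{t-\pi}R\Big).$$
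Then $e(\pi)-e(a)=2\Delta$. If $\rho<1$, then (7) gives $\Delta\le L\rho^{\beta-1}u$, so the Hölder constant of $e$ is at most $2C_\psi\Delta R^{1-\beta}/u\le L$. If $\rho=1$, then $e$ is affine on $\mathcal A$ and its Hölder constant is zero. Thus (11) gives
$$\Delta\le4\Delta^2u^{-2}\int_{\mathbb B(\pi,R)}w(s)|s-\pi|^2\,ds.$$
Since $\theta\le u^2/\rho^2$, (14) follows.

If $\beta\le1$, then $\theta>0$ implies $\rho<1$, $\Delta=L\rho^\beta$ and $(1+\theta)\Delta\le Lu^\beta$. Let
$$e(t)=-\big((1+\theta)\Delta-L|t-a|^\beta\big)_+.$$
This function belongs to $\Sigma(\beta,L)$. It vanishes at $\pi$ and outside $\mathbb B(a,u)\subset\mathbb B(\pi,R)$. In particular, $|e(t)|\le L|t-\pi|^\beta=\Delta(|t-\pi|/\rho)^\beta$. The left side of (11) equals $\theta\Delta$, and (14) follows again.

**Step 2: the envelope of near doses.** Both balls attached to a near dose in (3) lie in $\mathbb B(\pi,R)$. For $t$ in either ball, (14) and $w\le y+v$ give $\ell(a)\le C(y+F_1(t))$, where
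$$F_1(t)=\int\frac{v(s)\,|s-\pi|^{2\bar\beta}}{\max\{|t-\pi|,|s-\pi|\}^{d+2\bar\beta}}\,ds.$$
The function $F_1$ does not depend on $a$. By (13) and Tonelli's theorem, $\int F_1\le C\int v$.

**Step 3: testing far doses.** A far dose has $\rho\le1/2$, $\theta=1$ and $\Delta=L\rho^\beta$. Hence $\ell=1/(L\rho^{\beta+d})$. For $z\in\{a,\pi\}$, take
$$e(t)=\pm2\Delta\,\psi\Big(\frac{t-z}{R_1\rho}\Big),$$
with the plus sign if $z=\pi$ and the minus sign if $z=a$. Its Hölder constant is at most $2C_\psi R_1^{-\beta}L\le L$. It vanishes at the other point of $\{a,\pi\}$, so $e(\pi)-e(a)=2\Delta$. By (11),
$$\int_{\mathbb B(z,R_1\rho)}w\ge\frac1{4\Delta}=\frac{\ell\rho^d}{4}.$$
Call the pair $(z,\rho)$ *high* if $\ell>8(2R_1)^dy$. The other pairs contribute at most $Cy$ to the envelope. Since the ball has volume at most $(2R_1\rho)^d$, every high pair satisfies
$$\int_{\mathbb B(z,R_1\rho)}v\ge\frac1{8L\rho^\beta}.\tag{15}$$

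**Step 4: the envelope of far doses.** We make a Vitali-type selection, starting from the smallest radii. Among the remaining high pairs, select $(z_i,\rho_i)$ with radius at most twice the infimum of the remaining radii. Remove every pair whose ball $\mathbb B(z,R_1\rho)$ meets $\mathbb B(z_i,R_1\rho_i)$, and repeat. The selected balls are disjoint and all radii are at least $(\varepsilon/L)^{1/\beta}$, so the procedure stops.

A pair $(z,\rho)$ removed at step $i$ has $\rho_i\le2\rho$ and $|z-z_i|\le3R_1\rho$. Every $t\in\mathbb B(z,\rho)$ therefore satisfies $\max\{\rho_i,|t-z_i|\}\le4R_1\rho$. It follows that $\ell\le CF_2(t)$, where
$$F_2(t)=\frac1L\sum_i\max\{\rho_i,|t-z_i|\}^{-d-\beta}.$$
By (13), (15) and disjointness,
$$\int F_2\le C\sum_i\frac{1}{L\rho_i^\beta}\le C\int v.$$
This proves (12) with $F=F_1+F_2$.

**Step 5: general costs.** By (12), there is $c>0$, independent of $y$, such that
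$$\int(c\,w_{h,\varepsilon}-y)_+\le\int(w-y)_+\qquad\text{for all }y\ge0.$$
Every cost can be written as $\Phi(s)=\int_{[0,\infty)}(s-y)_+\,d\lambda(y)$ for a nonnegative measure $\lambda$. Integrating the last display against $\lambda$ completes the proof. ∎

### A.4 Bridge-to-surface transfer

Let $\varphi_1,\varphi_2,\dots$ enumerate the rational-valued simple functions over a countable algebra that generates the Borel sets of the range of $W$. They are dense in $L_2(P_{W\mid x}+P_{W\mid a,x})$ for every $(a,x)$. It thus suffices to test (4) on them, and $\kappa$ is measurable.

*Proof of Proposition 4.* (a) Fix $(a,x)$ with $\kappa<\infty$. By Jensen's inequality, $\|T\varphi\|_{a,x}\le\|\varphi\|_{L_2(P_{W\mid a,x})}$. Hence (4) implies that $P_{W\mid x}$ has a density in $L_2(P_{W\mid a,x})$. Both sides of (4) are then continuous on that space, so (4) extends to it. For almost every $(a,x)$, the space contains $\varphi=(h-h_0)(a,\cdot,x)$. By Assumption 2, the two sides of (4) for this $\varphi$ are $|e_h|$ and $\kappa b_h$.

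(b) Where $\kappa<\infty$, take the first $j$ with
$$|\mathbb E[\varphi_j(W)\mid X=x]|>(\kappa/\sqrt2)\,\|T\varphi_j\|_{a,x},$$
and put $\varphi(a,\cdot,x)=\varphi_j/\mathbb E[\varphi_j(W)\mid X=x]$. On the remaining null set, put $\varphi=1$. Let $\varphi^{(n)}(a,\cdot,x)$ equal $\varphi(a,\cdot,x)$ if its supremum norm is at most $n$, and equal one otherwise. Define the $n$th model by
$$h_0=h-e\,\varphi^{(n)},\qquad Y(a)=h_0(a,W,X).$$

Since $Y(a)$ is a function of $(W,X)$, Assumption 1 follows from $W\perp(A,Z)\mid U,X$. The function $h_0$ is square-integrable and satisfies Assumption 2. Also $e_h=e$, because $\varphi^{(n)}(a,W,x)$ has mean one given $X=x$.

Finally, $b_h^2=e^2\|T\varphi^{(n)}\|_{a,x}^2$. This is always at most $2e^2$, and for almost every $(a,x)$ it is eventually constant and at most $2e^2/\kappa^2$. Dominated convergence gives the claim. ∎

**Gaussian example.** Omit $X$, and let $A$ be uniform on $[0,1]$. Put $U=A+\zeta_1$, $Z=U+\zeta_2$ and $W=U+\zeta_3$, with independent $\mathcal N(0,1/2)$ noises. Given $A=a$, the variables $W-a$ and $Z-a$ are standard normal with correlation $1/2$. The function
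$$q(z)=\int_0^1\exp\{2(s-a)(z-a)-2(s-a)^2\}\,ds$$
satisfies
$$\mathbb E[q(Z)\mid W,A=a]=\int_0^1\exp\{(s-a)(W-a)-(s-a)^2/2\}\,ds=\frac{dP_W}{dP_{W\mid a}}(W).$$
Minkowski's inequality gives $\kappa\le\|q\|\le\exp(2)$. The displayed density ratio is unbounded, so $C_\rho=\infty$. Conditional expectation shrinks the norm of the $j$th Hermite polynomial in $W-A$ by $2^{-j}$. Hence $\chi_\omega=\infty$ whenever $\mathcal H-h_0$ contains nonzero multiples of infinitely many of these polynomials.

### A.5 Regret control and optimality

*Proof of Theorem 1.* Apply Proposition 2 at each $x$ and take expectations:
$$\mathrm{Reg}(h)\le\mathbb E\,\varepsilon(X)+C\,\mathbb E\int w_{h,\varepsilon}\,e_h^2.$$
By Proposition 4(a), the last expectation is at most $\mathcal L_{\mathrm{br},\omega_{h,\varepsilon}}(h)$. For $\omega=w_{h,\varepsilon}/p$, it equals $\mathbb E[\omega e_h^2]\le\Gamma_\omega^2\mathcal L_{\mathrm{br},\omega}(h)$. ∎

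*Proof of Theorem 2.* Put $w=2\omega p/\kappa^2$. Since $\kappa\ge1$, $w(\cdot,x)$ is integrable for almost every $x$. By Proposition 4(b),
$$\mathbb E\Big[r_X(e(\cdot,X))-\int w(\cdot,X)\,e(\cdot,X)^2\Big]\le\varepsilon_0\tag{16}$$
for every bounded measurable $e$ with $e(\cdot,x)\in\Sigma(\beta,L)$.

Let $e_1=0,e_2,\dots$ be dense in $\Sigma(\beta,L)$ for the supremum norm, and put $f_j(x)=r_x(e_j)-\int w(\cdot,x)e_j^2$. In (16), take $e(\cdot,x)=e_{j(x)}$, where $j(x)$ is the first maximizer of $f_j(x)$ over $j\le n$. Letting $n\to\infty$, monotone convergence shows that $f=\sup_jf_j\ge0$ has $\mathbb Ef(X)\le\varepsilon_0$.

By density, $w(\cdot,x)$ is a surface certificate with tolerance $\varepsilon(x)=f(x)+\varepsilon_1-\varepsilon_0$ for almost every $x$. Proposition 3, applied to the cost $\Phi(\cdot/2)$, gives (5).

For the norm comparison, any weight $\omega'$ and any $1\le q<\infty$ satisfy
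$$\mathbb E[(\omega')^q]=\mathbb E\int\kappa^{2q}p^{1-q}\,\big(\omega'p/\kappa^2\big)^q.$$
For each $x$, the factor $\kappa^{2q}p^{1-q}$ varies by a ratio of at most $V^{2q-1}$. Apply (5) with $\Phi(s)=s^q$, average over $X$, and take $q$th roots. The case $q=\infty$ follows in the limit. ∎

### A.6 Lagged reweighting

*Proof of Theorem 3.* For any $a\ne\pi$, we have $|\mathbb B(a,\rho)|\ge\rho^d$ and $\theta\ge u^2$. Thus $N_h(\varepsilon,x)\ge u^2/(\varepsilon+g(a))$, so $\Psi_h>0$ and the weight update is well defined.

Define
$$D_h(x)=\max_a\ \max\{g_h(a,x)-2g_0(a,x),\ g_0(a,x)-2g_h(a,x)\}.$$
Taking $a=\pi_h(x)$ for the lower bound, and using $|g_h-g_0|\le2\sup_a|e_h|$ for the upper bound, we get
$$g_0(\pi_h(x),x)\le D_h(x)\le2\sup_a|e_h(a,x)|.\tag{17}$$
We suppress $x$ in the first two steps.

**Step 1: one fit contracts $D$.** Write $h=h^{(s)}$, $h'=h^{(s+1)}$, $e=e_{h'}$ and $\varepsilon=\varepsilon_s$. Lemma 1 with $\eta=1/16$, together with $g_h\le2g_0+D_h$, gives
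$$|e(a)-e(\pi_h)|\le\frac{g_0(a)}8+H,\qquad H=\frac{\varepsilon+D_h}{16}+C\int w_{h,\varepsilon}e^2.$$
Therefore
$$g_{h'}(a)=g_0(a)-g_0(\pi_{h'})+e(\pi_{h'})-e(a)\le\tfrac98g_0(a)+2H,$$
$$g_{h'}(a)\ge g_0(a)+e(a^\star)-e(a)\ge\tfrac78g_0(a)-2H.$$
Hence, for a constant $C_1\ge1$,
$$D_{h'}\le4H\le\frac{D_h+\varepsilon}4+C_1\int w_{h,\varepsilon}e_{h'}^2.\tag{18}$$

**Step 2: comparison with the true surface.** Let $\eta\in(0,1/2]$, and let $\varepsilon$ be any power of two. For any $e\in\Sigma(\beta,L)$, apply Lemma 1 for the true surface at $\pi_h$ and at $a$. Since $g_0(\pi_h)\le D_h$ and $g_0(a)\le2g_h(a)+D_h$, we obtain
$$e(\pi_h)-e(a)\le2\eta\,g_h(a)+2\eta(\varepsilon+D_h)+2C_\eta\int w_{0,\varepsilon}e^2.$$
Let $\varepsilon'$ be the power of two in $[2\eta(\varepsilon+D_h),\,4\eta(\varepsilon+D_h))$. The display shows that $2C_\eta w_{0,\varepsilon}$ is a surface certificate for $h$ with tolerance $\varepsilon'$.

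Proposition 3 with $\Phi(s)=s$ now gives $N_h(\varepsilon')\le C_\eta'N_0(\varepsilon)$. Taking the infimum over $\varepsilon$ yields
$$\Psi_h\le4\eta D_h+C_\eta''\,\Psi_0.\tag{19}$$

**Step 3: recursion.** Take expectations in (18). Proposition 4(a), condition (6) and the choice of $\varepsilon_s$ give
$$\mathbb ED_{h'}\le\tfrac14\mathbb ED_h+2C_1\mathbb E\Psi_h+C_1\xi.$$
Apply (19) with $\eta=1/(32C_1)$ to obtain
$$\mathbb ED_{h'}\le\tfrac12\mathbb ED_h+C(\mathbb E\Psi_0+\xi).$$
Iterating and using (17) proves the theorem. ∎

### A.7 Sharp exponents

Constants in this subsection may depend on the parameters listed in Theorem 4.

**Lemma 3.** *Let $h$ be $\alpha$-peaked and $\beta>2$. Fix $x$ and $\tau,t\in(0,1]$. Put $\mu=\min\{1,\max(M,t)\}$ and*
$$v=1+\tau^{-2-d}\,\mathbf 1_{\mathbb B(z_1,\tau)}+\mu^{-1-d/\beta}\sum_{j=1}^J\mathbf 1_{\mathbb B(z_j,\mu^{1/\beta})}.$$
*Then every $e\in\Sigma(\beta,L)$ satisfies*
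$$r_x(e)\le C\Big\{\tau^{2\beta-2}+t\,\mathbf 1\{M\le t\}+\int ve^2\Big\}.$$

*Proof.* Lemma 2 bounds the second derivatives of $e$ by $C(s^{-2-d/2}\|e\|_2+s^{\beta-2})$ for every $s\le1$. Choose $s$ and then $c_1>0$ so that this bound is at most $c_0/d^2$ whenever $\|e\|_2\le c_1$.

If $\|e\|_2>c_1$, Lemma 2 on $\mathcal A$ gives $r_x(e)\le2\|e\|_\infty\le C(\|e\|_2+1)\le C\|e\|_2^2$, and we are done. Otherwise, Taylor's theorem and completing the square give
$$e(z)-e(a)-c_0|a-z|^2\le C|\nabla e(z)|^2\qquad\text{for all }a,z\in\mathcal A.\tag{20}$$

Let $a$ attain $r_x(e)$. If $g(a)\ge c_0|a-z_1|^2$, then (20) and Lemma 2 with side $\tau$ give
$$r_x(e)\le C|\nabla e(z_1)|^2\le C\Big\{\tau^{-2-d}\int_{\mathbb B(z_1,\tau)}e^2+\tau^{2\beta-2}\Big\}.$$

Otherwise $g(a)\ge c_0M+c_0|a-z_j|^2$ for some $j$, and (20) gives
$$r_x(e)\le|e(z_1)|+|e(z_j)|+C|\nabla e(z_j)|^2-c_0M.$$
Put $Q=\mu^{-d/\beta}\sum_i\int_{\mathbb B(z_i,\mu^{1/\beta})}e^2$, and apply Lemma 2 with side $\sigma\mu^{1/\beta}$. Since $\mu\le1$ and $\beta>2$, the first three terms are at most
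$$C\big\{\sigma^{-d/2}\sqrt Q+\sigma^\beta\mu+\sigma^{-2-d}Q/\mu+\sigma^{2\beta-2}\mu\big\}.$$
For a small constant $\sigma$, Young's inequality bounds this by $c_0\mu+CQ/\mu$. Finally, $\mu-M\le t\,\mathbf 1\{M\le t\}$ and $Q/\mu\le\int ve^2$. ∎

*Proof of Theorem 4(a).* If $\omega=w/p$ and $\mathcal L_{\mathrm{br},\omega}(h)\le\delta^2$, then $\mathbb E\int we_h^2\le\bar\kappa^2\delta^2$ by Proposition 4(a).

For $w=1$, Lemma 3 and $\mu\ge t$ give
$$\mathrm{Reg}(h)\le C\big\{\tau^{2\beta-2}+t^{1+\alpha}+(\tau^{-2-d}+t^{-1-d/\beta})\,\delta^2\big\}.$$
Choose $\tau=\delta^{2/(2\beta+d)}$ and $t=\delta^{2\beta/((2+\alpha)\beta+d)}$ to obtain the first row.

For the kernel family, take $w=\frac12+\frac12\mathbf 1_{\mathbb B(z_1,\tau)}/|\mathbb B(z_1,\tau)|$. Then $v\le C(\tau^{-2}+t^{-1-d/\beta})w$, so the same bound holds with $\tau^{-2}$ in place of $\tau^{-2-d}$. Choose $\tau=\delta^{1/\beta}$ and the same $t$.

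For the last row, take $\tau=\delta^{1/\beta}$ and $t=\delta$. Put $\alpha'=\min\{\alpha,1-2/\beta\}<1$, so that $\nu=1+\alpha'$. Let $\varepsilon(x)$ be the tolerance $C(\tau^{2\beta-2}+t\mathbf 1\{M(x)\le t\})$ from Lemma 3, rounded up to a power of two. Then $\mathbb E\,\varepsilon(X)\le C\delta^\nu$.

Since $Cv$ is a surface certificate with this tolerance, Proposition 3 gives $N_h(\varepsilon(x),x)\le C(\tau^{-2}+1/\mu)$. Moreover,
$$\mathbb E[1/\mu]=1+\int_t^1P(M\le s)\,s^{-2}\,ds\le Ct^{\alpha'-1}.$$
Thus $\bar N:=\mathbb EN_h(\varepsilon(X),X)\le C\delta^{\nu-2}$, which proves the bound on $\mathbb E\Psi_h$. For the normalized weight $w=w_{h,\varepsilon}/\bar N$, Proposition 2 gives
$$\mathrm{Reg}(h)\le\mathbb E\,\varepsilon(X)+C\bar N\bar\kappa^2\delta^2\le C\delta^\nu.$$
∎

*Proof of Theorem 4(b).* Let $M(x)=x^{1/\alpha}$ if $\alpha>0$, and $M=0$ if $\alpha=0$. Then $P(M\le t)=t^\alpha$ for $t\in(0,1]$. Put $z_1=(\frac14,\dots,\frac14)$, $z_2=(\frac34,\dots,\frac34)$ and
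$$h(a,w,x)=m_h(a,x)=-\min\{|a-z_1|^2,\ M(x)+|a-z_2|^2\},$$
with ties broken at $z_1$. This candidate is $\alpha$-peaked, with $c_0=C_0=1$ and $J=2$. Given an error $e$, set $Y(a)=m_h(a,X)-e(a,X)$. Then $e_h=e$ and $\mathcal L_{\mathrm{br},\omega}(h)=\mathbb E\int we^2$. We use two errors, with $\psi$ as in Appendix A.3.

**Tilting the first peak.** For $s\in(0,1]$ and $c_2=\min\{1,L/C_\psi\}$, let
$$e(a,x)=-c_2s^{\beta-1}\big(a_1-\tfrac14\big)\,\psi\big((a-z_1)/s\big).$$
This error lies in $\Sigma(\beta,L)$. Moving the first coordinate of $z_1$ up by $c_2s^{\beta-1}/2\le s/2$ shows that $\mathrm{Reg}(h)\ge c_2^2s^{2\beta-2}/4$.

The loss is at most $s^{2\beta}$ for every normalized weight, and at most $2^ds^{2\beta+d}$ for the uniform weight. Equating these bounds to $\delta^2$ gives regret at least $c\delta^{2-2/\beta}$ and $c\delta^{4(\beta-1)/(2\beta+d)}$, respectively.

**Raising the second peak.** Let $t$ be small enough that $s=(2C_\psi t/L)^{1/\beta}\le1/4$, and let
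$$e(a,x)=-2t\,\psi\big((a-z_2)/s\big)\,\mathbf 1\{M(x)\le t\}.$$
Again $e(\cdot,x)\in\Sigma(\beta,L)$. On $\{M\le t\}$, the true response at $z_2$ exceeds that at $z_1$ by at least $t$. Hence $\mathrm{Reg}(h)\ge t^{1+\alpha}$. Every normalized weight has loss at most $4t^2$, so $t=\delta/2$ gives regret at least $c\delta^{1+\alpha}$.

The error is nonzero only at distance greater than $1/4$ from $z_1$. At such points, every weight in the kernel family, including the uniform weight, is at most $1/|\mathbb B(z_1,1/4)|=2^d$. Its loss is therefore at most $Ct^{2+\alpha+d/\beta}$. Equating this to $\delta^2$ gives regret at least $c\delta^{\nu_0}$.

For each family, the larger of the two lower bounds has the exponent stated in the table. ∎
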